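\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\Dir}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\title{Ergodicity of the Jumping Adaptive Multimodal Sampler\\ without Drift Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Jumping Adaptive Multimodal Sampler (JAMS) of Pompe, Holmes and {\L}atuszy\'nski, with adaptation restricted to a compact set, is known to be ergodic when its jump proposals dominate the target, or when the target has regular super-exponential tails. We assume only that the target density is bounded away from zero and infinity near the adaptation set. If the sampler is built from $t$ distributions, it is then ergodic, and it satisfies the Strong Law of Large Numbers for all integrable, locally bounded functions. If some of its ingredients are normal, finite variance of the target suffices for ergodicity. No weaker moment condition works for all update rules. The Weak Law needs no moment condition in either case.

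These results follow from a characterisation for the class of Auxiliary Variable Adaptive MCMC algorithms that adapt on a fixed set. Under two conditions on the transitions from that set, the Weak Law holds for all admissible update rules if and only if the return times are uniformly integrable. Containment, ergodicity and the Strong Law each hold for all admissible rules if and only if the return times are stochastically dominated by one integrable random variable.
\end{abstract}

\section{Introduction}\label{sec:intro}

Multimodal distributions are difficult for Markov chain Monte Carlo (MCMC), because a kernel tuned to one mode rarely reaches the others and seldom suits their shape. The Jumping Adaptive Multimodal Sampler (JAMS) of Pompe, Holmes and {\L}atuszy\'nski \cite{PHL} attaches a mode label to each state, mixes local moves with jumps between modes, and learns a covariance matrix for every label. Its augmented target changes during the run. To analyse it, its authors introduced the class of Auxiliary Variable Adaptive MCMC algorithms.

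The convergence theorems of \cite{PHL} concern a version of JAMS that updates its parameters only while the chain is in a fixed compact set. They give convergence in total variation, and a Weak Law of Large Numbers (WLLN) for bounded functions, in two situations. In the first, the target density is bounded by a multiple of each independent jump proposal \cite[Theorem 4.1]{PHL}. The second is the only one that covers deterministic jumps, which had the best acceptance rates in their high-dimensional experiments. There the target must be continuously differentiable and super-exponential, with a further condition on the rejection regions of the local moves \cite[Theorem 4.2]{PHL}. Three questions remain.
\begin{itemize}
\item[(1)] Is the sampler valid when the tails of the target are heavy or irregular?
\item[(2)] Does it obey a Strong Law of Large Numbers (SLLN), also for unbounded functions?
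\item[(3)] What exactly must a family of kernels satisfy for adaptation on a compact set to be safe?
\end{itemize}
We answer (3) for the general class and deduce answers to (1) and (2).

\subsection{Other approaches}

Roberts and Rosenthal \cite{RR} showed that Diminishing Adaptation and Containment imply ergodicity, and \cite{PHL} extended this to changing augmented targets. Stability is usually obtained from a simultaneous drift condition, either geometric \cite{AM,FMP} or polynomial \cite{AF,BRR}. For Metropolis kernels this calls for regular tails. For instance, Saksman and Vihola \cite{SV} treat the unconstrained Adaptive Metropolis algorithm for super-exponential targets with regular contours.

For algorithms that adapt increasingly rarely, Chimisov, {\L}atuszy\'nski and Roberts \cite{CLR} prove limit theorems under geometric, polynomial or local geometric drift. In the last case they restrict adaptation to a fixed set. Hofstadler et al.\ \cite{HLRR} obtain almost sure rates in the augmented setting of \cite{PHL} under a simultaneous contraction assumption; see also \cite{HR}. Laitinen and Vihola \cite{LV} derive the SLLN from simultaneous uniform ergodicity and a waning condition on the adaptation, which we adopt. Chotard \cite{Ch} derives ergodicity from tightness of the adaptive process, which has to be verified separately.

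The closest method to ours is that of Craiu et al.\ \cite{Cr}, extended in \cite{RY}. It needs no drift condition, but it requires bounded steps and a single fixed kernel outside a compact set. We take from \cite{Cr} the idea of combining a last-visit decomposition, domination of the exit distribution and Kac's formula. In JAMS the steps are unbounded and the learned kernel stays in use outside the compact set. The law of an excursion therefore changes from one excursion to the next, and we show that this alone can destroy convergence.

\subsection{Contribution}

Let $p_\gamma(k)$ be the probability that the kernel with parameter $\gamma$, started from equilibrium within the adaptation set, needs more than $k$ steps to return. Theorems \ref{thm:weak} and \ref{thm:strong} show that
\[
\lim_{L\to\infty}\sup_\gamma\sum_{k\ge L}p_\gamma(k)=0
\qquad\text{and}\qquad
\sum_{k}\sup_\gamma p_\gamma(k)<\infty
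\]
are necessary and sufficient for validity under all admissible update rules. The first condition governs the WLLN. The second governs Containment, ergodicity and the SLLN.

We give two ways to verify the second condition without a drift function or a rate of convergence. Proposition \ref{prop:log} requires only a logarithmic moment involving the one-step return probability. Proposition \ref{prop:dir} shows that the condition is automatic for reversible kernels with comparable Dirichlet forms.

Theorems \ref{thm:jams} and \ref{thm:jamslln} apply these results to JAMS with the normal and $t$ distributions proposed in \cite{PHL}. Differentiability, the condition on rejection regions and the comparisons between the target and the jump proposals all disappear. Super-exponential decay is replaced by finite variance in general, and by nothing when all ingredients are $t$ distributions. Theorem \ref{thm:sharp} shows that finite variance is the best possible moment condition at this level of generality.

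Section \ref{sec:jams} recalls the sampler. Sections \ref{sec:class} and \ref{sec:erg} state the results for the class and for JAMS. Section \ref{sec:ex} gives examples and Section \ref{sec:sum} concludes. All proofs are in the Supplementary Material, Sections \ref{sec:pf3} and \ref{sec:pf4}.

\section{Jumping Adaptive Multimodal Sampler (JAMS)}\label{sec:jams}

Let $\pi$ be a probability density on $\R^d$ and put $\X=\{\pi>0\}$. Fix mode locations $\mu_i$, $i\in\I=\{1,\dots,N\}$. A parameter $\gamma$ consists of positive definite matrices $\Sigma_{\gamma,i}=\Lambda_{\gamma,i}\Lambda_{\gamma,i}^T$, a probability vector $(\omega_{\gamma,i})$ and a stochastic matrix $(a_{\gamma,ik})$. The algorithm uses up to three families of densities:
\begin{itemize}
\item labelling densities $Q_{\gamma,i}$, with centre $\mu_i$ and matrix $\Sigma_{\gamma,i}$;
\item local increment densities $q_{\gamma,i}$, with centre $0$ and matrix $2.38^2\Sigma_{\gamma,i}/d$;
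\item independent jump proposals $R_{\gamma,i}$, with centre $\mu_i$ and matrix $\Sigma_{\gamma,i}$.
\end{itemize}
Each family is either normal, or multivariate $t$ with a number of degrees of freedom fixed within the family. The augmented target on $\X\times\I$ is
\[
\pi_\gamma(x,i)=\pi(x)\frac{\omega_{\gamma,i}Q_{\gamma,i}(x)}{\sum_j\omega_{\gamma,j}Q_{\gamma,j}(x)} .
\]

Fix $\epsilon\in(0,1)$. From $(x,i)$ the kernel $P_\gamma$ attempts a local move with probability $1-\epsilon$ and a jump otherwise. Accepted local moves to $(y,i)$ have density
\begin{equation}\label{eq:local}
(1-\epsilon)\,q_{\gamma,i}(y-x)\min\Big\{1,\frac{\pi_\gamma(y,i)}{\pi_\gamma(x,i)}\Big\}.
\end{equation}
A jump proposes the label $k$ with probability $a_{\gamma,ik}$, and the sampler uses one of two schemes for the new point. With \emph{independent jumps}, accepted jumps to $(y,k)$ have density
\begin{equation}\label{eq:jump}
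\epsilon\min\Big\{a_{\gamma,ik}R_{\gamma,k}(y),\ a_{\gamma,ki}R_{\gamma,i}(x)\frac{\pi_\gamma(y,k)}{\pi_\gamma(x,i)}\Big\}.
\end{equation}
\emph{Deterministic jumps} are allowed only from the jumping region
$JR_{\gamma,i}=\{x:(x-\mu_i)^T\Sigma_{\gamma,i}^{-1}(x-\mu_i)\le R\}$, where $R>0$ is fixed. They propose $y=\mu_k+\Lambda_{\gamma,k}\Lambda_{\gamma,i}^{-1}(x-\mu_i)\in JR_{\gamma,k}$ and accept with probability
\[
\min\Big\{1,\frac{\pi_\gamma(y,k)\,a_{\gamma,ki}\sqrt{\det\Sigma_{\gamma,k}}}{\pi_\gamma(x,i)\,a_{\gamma,ik}\sqrt{\det\Sigma_{\gamma,i}}}\Big\}.
\]
Under either scheme $P_\gamma$ is $\pi_\gamma$-reversible.

\begin{remark}
We count a deterministic jump attempted from outside $JR_{\gamma,i}$ as rejected. The pseudo-code of \cite[Algorithm 4]{PHL} makes a local move instead. The resulting kernel is reversible with respect to $\pi_\gamma$ reweighted by $(1-\epsilon)^{-1}$ on the jumping regions. Our convention gives the intended invariant distribution.
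\end{remark}

Algorithm 4 of \cite{PHL} re-estimates $\gamma$ from past samples. It does so only at randomised times with increasing lags, and only if the newest state $(x,i)$ has $x$ in a fixed compact set $A_i$. The formula for the new parameter plays no role below.

\section{Auxiliary Variable Adaptive MCMC}\label{sec:class}

Let $\pi$ be a probability measure on a general space $\X$, and let $\Phi$ be an auxiliary space. For $\gamma\in\Y$ let $P_\gamma$ be a Markov kernel on $\X\times\Phi$ with an invariant probability $\pi_\gamma$ whose $\X$-marginal is $\pi$. All spaces are standard Borel, and the kernels and measures depend measurably on $\gamma$.

An \emph{algorithm} is a process $(Z_n,\Gamma_n)_{n\ge0}$ with a deterministic starting point, adapted to a filtration $(\G_n)$, such that
$\PP(Z_{n+1}\in\cdot\mid\G_n)=P_{\Gamma_n}(Z_n,\cdot)$.
We write $X_n$ for the $\X$-coordinate of $Z_n$. Fix $K\subset\X$ with $\pi(K)>0$, and put $A=K\times\Phi$. The algorithm \emph{adapts on $K$} if
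\begin{equation}\label{eq:onK}
\Gamma_{n+1}=\Gamma_n\quad\text{whenever } X_{n+1}\notin K .
\end{equation}

Let $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$ and define
\[
D_n=\sup_z\|P_{\Gamma_{n+1}}(z,\cdot)-P_{\Gamma_n}(z,\cdot)\|,\qquad
\Delta_M(z,\gamma)=\|P_\gamma^M(z,\cdot)-\pi_\gamma\| .
\]
The adaptation is \emph{diminishing} if $D_n\to0$ in probability, and \emph{waning} if $T^{-1}\sum_{n<T}D_n\to0$ almost surely. \emph{Containment} means that
\[
\lim_{M\to\infty}\sup_n\PP\big(\Delta_M(Z_n,\Gamma_n)>\varepsilon\big)=0\quad\text{for every }\varepsilon>0 .
\]
This is the usual definition, since $\Delta_M$ is non-increasing in $M$. The algorithm is \emph{ergodic} if $\|\PP(X_n\in\cdot)-\pi\|\to0$. It satisfies the WLLN, respectively the SLLN, for $g:\X\to\R$ if $T^{-1}\sum_{n=1}^Tg(X_n)\to\pi(g)$ in probability, respectively almost surely.

Write $\PP^\gamma_\mu$ and $\E^\gamma_\mu$ for the homogeneous chain with kernel $P_\gamma$ and initial law $\mu$. Put
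\[
\nu_\gamma=\pi_\gamma(\cdot\mid A),\qquad
\tau=\inf\{n\ge1:Z_n\in A\},\qquad
p_\gamma(k)=\PP^\gamma_{\nu_\gamma}(\tau>k),\qquad
Y_f=\sum_{n=1}^{\tau-1}f(X_n).
\]

\begin{ass}\label{ass:class}
There are integers $r,s\ge1$ and constants $\delta>0$, $C<\infty$ such that, for all $\gamma\in\Y$:
\begin{enumerate}[a)]
\item $\PP_z^\gamma(\tau<\infty)=1$ for all $z$;
\item $P_\gamma^n(z,\cdot)\ge\delta\nu_\gamma$ for all $z\in A$ and $n\in\{r,r+1\}$;
\item $P_\gamma(z,B)\le C\,\nu_\gamma P_\gamma^s(B)$ for all $z\in A$ and all measurable $B\subset A^c$.
\end{enumerate}
\end{ass}

Part a) follows from Harris ergodicity of each $P_\gamma$, which is part of the definition of the class in \cite{PHL}. Parts b) and c) involve only a bounded number of steps from $A$.

\subsection{Theoretical results for the class}

By Kac's formula, $\sum_{k\ge0}p_\gamma(k)=1/\pi(K)$ for every $\gamma$. We need two kinds of uniformity in this sum:
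\begin{gather}
\lim_{L\to\infty}\sup_{\gamma\in\Y}\sum_{k\ge L}p_\gamma(k)=0,\tag{U}\label{U}\\
\sum_{k\ge0}\sup_{\gamma\in\Y}p_\gamma(k)<\infty.\tag{S}\label{S}
\end{gather}
For $w:\X\to[1,\infty)$ we also use the weighted condition
\begin{equation}
\int_0^\infty\sup_{\gamma\in\Y}\PP^\gamma_{\nu_\gamma}(Y_w>t)\,dt<\infty.\tag{S$_w$}\label{Sw}
\end{equation}
Clearly \eqref{Sw} implies \eqref{S}, the two agree for $w=1$, and \eqref{S} implies \eqref{U}.

\begin{thm}[WLLN]\label{thm:weak}
Under Assumption \ref{ass:class} the following are equivalent.
\begin{enumerate}[(i)]
\item Condition \eqref{U} holds.
\item Every algorithm with diminishing adaptation on $K$ satisfies the WLLN for every $\pi$-integrable $g$ that is bounded on $K$.
\end{enumerate}
\end{thm}

\begin{thm}[Ergodicity and SLLN]\label{thm:strong}
Under Assumption \ref{ass:class} the following are equivalent.
\begin{enumerate}[(i)]
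\item Condition \eqref{S} holds.
\item Every algorithm that adapts on $K$ satisfies Containment.
\item Every algorithm with diminishing adaptation on $K$ is ergodic.
\item Every algorithm with waning adaptation on $K$ satisfies the SLLN for every bounded measurable $g$.
\end{enumerate}
The SLLN in (iv) extends to any $g$ that is bounded on $K$ and for which \eqref{Sw} holds with $w=1+|g|$. If \eqref{S} fails, the counterexamples to (iii) and (iv) can be chosen with adaptation that is both diminishing and waning.
\end{thm}

\subsection{Verifying the return time conditions}

The next two results replace the drift condition of \cite[Lemma 3.5]{PHL}. Neither uses Assumption \ref{ass:class}.

\begin{prop}\label{prop:log}
Let $\kappa$ and $u$ be positive measurable functions on $K^c$ such that, for all $x\notin K$, $\phi\in\Phi$ and $\gamma\in\Y$,
\[
P_\gamma((x,\phi),A)\ge\kappa(x),\qquad
P_\gamma\big((x,\phi),\{x\}^c\times\Phi\big)\le u(x).
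\]
Then $\sup_\gamma\PP^\gamma_{\pi_\gamma}(\tau>L)\to0$ as $L\to\infty$, and \eqref{U} holds. Moreover, \eqref{Sw} holds for every $w\ge1$ with
\[
\int_{K^c}w\,\Big(1+\log\frac u\kappa\Big)\,d\pi<\infty .
\]
\end{prop}

For reversible kernels let $\Dir_\gamma(f)=\frac12\iint(f(z)-f(z'))^2\,\pi_\gamma(dz)P_\gamma(z,dz')$.

\begin{prop}\label{prop:dir}
Let each $P_\gamma$ be $\pi_\gamma$-reversible. Suppose there is $c<\infty$ such that
\[
\pi_\gamma\le c\,\pi_{\gamma'}\qquad\text{and}\qquad\Dir_\gamma(f)\le c\,\Dir_{\gamma'}(f)
\]
for all $\gamma,\gamma'\in\Y$ and all $f\in L^2(\pi_\gamma)$ vanishing on $A$. Then \eqref{Sw} holds for every $w\ge1$ with $\pi(w)<\infty$.
\end{prop}

\section{Ergodicity of the Jumping Adaptive Multimodal Sampler}\label{sec:erg}

We return to the kernels of Section \ref{sec:jams}, with $\Phi=\I$.

\subsection{Overview of the assumptions}

\begin{ass}\label{ass:jams}
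\leavevmode
\begin{enumerate}[a)]
\item For some $c_0<\infty$ and all $\gamma\in\Y$ and $i,k\in\I$, we have
$c_0^{-1}I_d\preceq\Sigma_{\gamma,i}\preceq c_0I_d$, $\omega_{\gamma,i}\ge c_0^{-1}$ and $a_{\gamma,ik}\ge c_0^{-1}$.
\item The algorithm adapts on a compact set $K$. This set contains a ball around each $\mu_i$ and, if jumps are deterministic, all the jumping regions.
\item The density $\pi$ is bounded away from $0$ and $\infty$ on some neighbourhood of $K$.
\end{enumerate}
\end{ass}

Algorithm 4 of \cite{PHL} satisfies a) by \cite[Section 4.1]{PHL}, and it satisfies b) for any sufficiently large compact $K\supset\bigcup_iA_i$. Its adaptation is diminishing by \cite[Section 3.2]{PHL}. It is also waning, because the lags tend to infinity and so only $o(T)$ updates occur before time $T$.

Part c) is the only assumption on the target, and it holds for every positive continuous density. Away from $K$ the density may vanish, be discontinuous or be unbounded.

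\subsection{Theoretical results for JAMS}

The results are expressed through a function $\ell\ge1$, which may be chosen according to any of the following cases that applies.
\begin{enumerate}[(I)]
\item $\ell(x)=1$, if the $Q_{\gamma,i}$ are $t$ densities and at least one of the following holds: all proposal densities in use are $t$ densities, or $\pi$ is positive and, for some $C$,
\begin{equation}\label{eq:lip}
|\log\pi(x)-\log\pi(y)|\le C(1+|x-y|)\quad\text{for all }x,y\in\R^d .
\end{equation}
\item $\ell(x)=1+\log(1+|x|)$, if the $Q_{\gamma,i}$ are $t$ densities and at least one family of proposal densities in use is of $t$ type.
\item $\ell(x)=1+|x|^2$, with no restriction.
\end{enumerate}
With deterministic jumps, the only proposal densities in use are the $q_{\gamma,i}$.

\begin{thm}[Ergodicity]\label{thm:jams}
Let Assumption \ref{ass:jams} hold and let $\pi(\ell)<\infty$. Then Containment holds, whatever the update rule and the starting point. If the adaptation is diminishing, the algorithm is ergodic. In particular, Algorithm 4 of \cite{PHL} is ergodic.
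\end{thm}

\begin{thm}[Laws of Large Numbers]\label{thm:jamslln}
Let Assumption \ref{ass:jams} hold, and let $g$ be $\pi$-integrable and bounded on $K$.
\begin{enumerate}[a)]
\item If the adaptation is diminishing, the WLLN holds for $g$.
\item If the adaptation is waning and $\pi\big((1+|g|)\ell\big)<\infty$, the SLLN holds for $g$.
\end{enumerate}
\end{thm}

In case (I) the conditions involving $\ell$ hold automatically. Part a) needs no moments of $\pi$ in any case. The next result shows that the function in case (III) cannot be improved.

\begin{thm}[Sharpness]\label{thm:sharp}
Let $\varphi:\R\to[0,\infty)$ be measurable and locally bounded, with $\varphi(x)/x^2\to0$ as $|x|\to\infty$. There are a bounded density $\pi$ with $\pi(\varphi)<\infty$ and a family of JAMS kernels with normal local proposals that admit
\begin{enumerate}[a)]
\item an algorithm that is not ergodic, and
\item an algorithm that violates the SLLN for a bounded function.
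\end{enumerate}
Both algorithms satisfy Assumption \ref{ass:jams} and have diminishing and waning adaptation.
\end{thm}

\section{Examples}\label{sec:ex}

\subsection{Mixtures of $t$ and banana-shaped distributions}

The second test target of \cite{PHL} is a mixture of $t$ distributions with seven degrees of freedom and quadratic transformations of them. Its tails are polynomial, so \cite[Theorem 4.2]{PHL} does not apply. It is positive and continuous, and it has finite variance because these $t$ distributions have finite fourth moments. By case (III), Algorithm 4 is ergodic on this target with deterministic, normal or $t$ jumps. The third absolute moment of the target is also finite, so the sample mean is strongly consistent.

A finite mixture of $t$ distributions satisfies \eqref{eq:lip} for any degrees of freedom. The experiments of \cite{PHL} use $t$ labelling densities and normal local proposals. With these choices, case (I) gives ergodicity even for Cauchy mixtures, together with the SLLN for all integrable, locally bounded functions.

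\subsection{A target with remote narrow modes}\label{sec:islands}

The target in Theorem \ref{thm:sharp} is
\begin{equation}\label{eq:islands}
\pi\propto\one_{[-2,2]}+\sum_{m\ge1}r_m^{-1}\one_{I_m},\qquad I_m=[r_m,\,r_m+r_m^{-1}],
\end{equation}
for a rapidly increasing sequence $(r_m)$. The mass of $I_m$ is of order $r_m^{-2}$. With proposal variance $v$, a visit to $I_m$ lasts roughly $\exp(r_m^2/(2v))$ steps. As $v$ ranges over $[1,2]$, this duration passes through a number of dyadic time scales of order $r_m^2$. The sum in \eqref{S} counts the mass of $I_m$ once on each scale, and so it diverges. The details are in Section \ref{sec:pf4}.

\section{Summary and discussion}\label{sec:sum}

When adaptation is confined to a set satisfying Assumption \ref{ass:class}, the tails of the return times decide whether all admissible update rules are valid. For JAMS those tails can be controlled without assumptions on the shape of the target at infinity. The results also give a reason to prefer $t$ distributions: a bounded change of matrix alters a $t$ density by a bounded factor, which is false for a normal density.

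Our results have three limits. First, like the theorems of \cite{PHL}, they concern adaptation on a compact set and do not cover the unrestricted Algorithm 1 of that paper. Second, we have verified the general conditions only for the normal and $t$ families and under Assumption \ref{ass:jams}c), whereas \cite[Theorem 4.2]{PHL} allows other elliptical families and \cite[Theorem 4.1]{PHL} allows $\pi$ to vanish on $K$. Third, the update rules in Theorem \ref{thm:sharp} are built to fail. We do not know whether the empirical covariance update itself can fail on a target of infinite variance.

\bigskip
\begin{center}\large\textbf{Supplementary Material}\end{center}

\section{Proofs for Section \ref{sec:class}}\label{sec:pf3}

We begin with facts about the homogeneous chains. The first is a form of Kac's formula and uses only invariance.

\begin{lemma}\label{lem:kac}
For all $\gamma$, all $k\ge0$ and all measurable $f\ge0$,
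\[
\pi(K)\,p_\gamma(k)=\PP^\gamma_{\pi_\gamma}(\tau=k+1),\qquad
\pi(K)\,\E^\gamma_{\nu_\gamma}Y_f\le\pi(f).
\]
\end{lemma}

\begin{proof}
For the stationary chain, the events $\{Z_0\in A,\tau>k\}$ and $\{\tau=k+1\}$ both have probability
$\PP^\gamma_{\pi_\gamma}(Z_1,\dots,Z_k\notin A)-\PP^\gamma_{\pi_\gamma}(Z_1,\dots,Z_{k+1}\notin A)$.
This proves the identity. Splitting according to the last visit to $A$ before time $M$ gives
\[
\pi(f)=\E^\gamma_{\pi_\gamma}f(X_M)\ge\pi(K)\sum_{n=1}^M\E^\gamma_{\nu_\gamma}[f(X_n);\tau>n].
\]
Let $M\to\infty$.
\end{proof}

Assumption \ref{ass:class} is in force until the end of the proofs of Theorems \ref{thm:weak} and \ref{thm:strong}.

\begin{lemma}\label{lem:start}
There is $C_0\ge1$ such that
$\PP^\gamma_z(Y_f>t)\le C_0\PP^\gamma_{\nu_\gamma}(Y_f>t)$
for all $\gamma$, $z\in A$, $f\ge0$ and $t\ge0$. In particular, $\PP_z^\gamma(\tau>k)\le C_0p_\gamma(k)$ for $z\in A$ and $k\ge0$.
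\end{lemma}

\begin{proof}
Put $h(y)=\one_{A^c}(y)\PP_y^\gamma(f(X_0)+Y_f>t)$. By Assumption \ref{ass:class}c),
\[
\PP^\gamma_z(Y_f>t)=P_\gamma h(z)\le C\,\E^\gamma_{\nu_\gamma}h(Z_s).
\]
Since $\nu_\gamma P_\gamma^i\le\pi_\gamma/\pi(K)$, the restriction of $\nu_\gamma P_\gamma^i$ to $A$ is at most $\nu_\gamma$. Splitting according to the last time $i<s$ with $Z_i\in A$, we obtain
\[
\E^\gamma_{\nu_\gamma}h(Z_s)\le\sum_{i=0}^{s-1}\E^\gamma_{\nu_\gamma}[h(Z_{s-i});\tau>s-i]\le s\,\PP^\gamma_{\nu_\gamma}(Y_f>t).
\]
For the last assertion take $f=1$ and $t=k-1$; the case $k=0$ is trivial.
\end{proof}

Define
\[
\bar p(k)=\sup_\gamma p_\gamma(k),\qquad
\theta(L)=C_0\sup_\gamma\sum_{k\ge L}p_\gamma(k),\qquad
e(n)=\sup_{\gamma}\sup_{z\in A}\Delta_n(z,\gamma),
\]
and let $H_{n,L}=\{Z_{n+1},\dots,Z_{n+L}\notin A\}$.

\begin{lemma}\label{lem:unif}
If \eqref{U} holds, then $e(n)\to0$.
\end{lemma}

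\begin{proof}
Fix $\gamma$ and $z\in A$. For all $n\ge0$ and $L\ge1$ we have
\begin{equation}\label{eq:gap}
\PP_z^\gamma(H_{n,L})\le\theta(L),\qquad\PP^\gamma_{\pi_\gamma}(\tau>L)\le\theta(L).
\end{equation}
The first bound follows from Lemma \ref{lem:start} by splitting according to the last visit to $A$ in $[0,n]$. The second follows from Lemma \ref{lem:kac} and Assumption \ref{ass:class}a).

Every integer $k\ge r^2$ is a sum of terms equal to $r$ or $r+1$. As $\nu_\gamma(A)=1$, it follows that $P_\gamma^k(y,\cdot)\ge\delta^k\nu_\gamma$ for $y\in A$. Choose $L_0$ with $\theta(L_0)\le1/2$, and set $m_0=L_0+r^2$ and $\eta=\delta^{m_0}/2$. For $m\ge m_0$, the chain started at $y\in A$ visits $A$ during $(m-m_0,m-r^2]$ with probability at least $1/2$. Stopping at the first such visit gives
\begin{equation}\label{eq:minor}
P_\gamma^m(y,\cdot)\ge\eta\nu_\gamma\quad\text{for all }y\in A\text{ and }m\ge m_0 .
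\end{equation}

Let $\mu^+-\mu^-$ be the Jordan decomposition of $P_\gamma^n(z,\cdot)-\pi_\gamma$. Both parts have mass $\Delta_n=\Delta_n(z,\gamma)$, with $\mu^+\le P_\gamma^n(z,\cdot)$ and $\mu^-\le\pi_\gamma$. By \eqref{eq:gap}, each part sends mass at least $\Delta_n-\theta(L)$ into $A$ within $L$ steps. By \eqref{eq:minor},
$\mu^\pm P_\gamma^{L+m_0}\ge\eta(\Delta_n-\theta(L))^+\nu_\gamma$. Hence
\[
\Delta_{n+L+m_0}\le(1-\eta)\Delta_n+\eta\theta(L).
\]
Iterating, we find $e(k(L+m_0))\le(1-\eta)^k+\theta(L)$. Since $e$ is non-increasing, the claim follows on letting $k\to\infty$ and then $L\to\infty$.
\end{proof}

The next lemma is standard; compare \cite[Theorem 2.19]{HH}.

\begin{lemma}\label{lem:dom}
Let $\xi_m\ge0$ be adapted to a filtration $(\mathcal F_m)$. Suppose that $\PP(\xi_m>t\mid\mathcal F_{m-1})\le F(t)$ for all $t\ge0$, where $F$ is non-increasing and integrable. Then, for every $L\ge0$,
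\[
\limsup_{T\to\infty}\frac1T\sum_{m=1}^T(\xi_m-L)^+\le\int_L^\infty F(t)\,dt\quad\text{almost surely.}
\]
\end{lemma}

\begin{proof}
Replacing $F$ by $F(\cdot+L)$, we may take $L=0$. Let $\xi_m'=\min(\xi_m,m)$. Since $\sum_mF(m)<\infty$, almost surely $\xi_m'=\xi_m$ for all large $m$. Also
\[
\sum_mm^{-2}\E(\xi_m')^2\le\sum_mm^{-2}\int_0^m2tF(t)\,dt<\infty .
\]
By martingale convergence and Kronecker's lemma, the averages of $\xi'_m-\E(\xi_m'\mid\mathcal F_{m-1})$ tend to zero almost surely. Finally, $\E(\xi_m'\mid\mathcal F_{m-1})\le\int_0^\infty F$.
\end{proof}

Now consider an algorithm that adapts on $K$, and let $\sigma$ be a finite stopping time. By \eqref{eq:onK}, given $\G_\sigma$, the path from time $\sigma$ up to the next visit to $A$ is distributed as under $\PP^{\Gamma_\sigma}_{Z_\sigma}$. Hence the successive times $0\le\sigma_1<\sigma_2<\cdots$ at which $Z_n\in A$ are almost surely finite. Put $Y_{f,m}=\sum_{\sigma_m<n<\sigma_{m+1}}f(X_n)$. Lemma \ref{lem:start} gives, with $\gamma=\Gamma_{\sigma_m}$,
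\begin{equation}\label{eq:exc}
\PP(\sigma_{m+1}-\sigma_m>k\mid\G_{\sigma_m})\le C_0p_\gamma(k),\qquad
\PP(Y_{f,m}>t\mid\G_{\sigma_m})\le C_0\PP^\gamma_{\nu_\gamma}(Y_f>t).
\end{equation}
Also $\PP(H_{n,L}\mid\G_n)=\PP^{\Gamma_n}_{Z_n}(\tau>L)$. The strong Markov property of the homogeneous chain at $\tau$ therefore gives
\begin{equation}\label{eq:delta}
\Delta_M(Z_n,\Gamma_n)\le\PP(H_{n,L}\mid\G_n)+e(M-L)\qquad\text{for }M>L .
\end{equation}

The following lemma compares the algorithm over $M$ steps with a chain whose parameter is frozen, as in \cite{HST,RR,PHL}.

\begin{lemma}\label{lem:freeze}
Fix $M>L\ge1$. Then
\begin{equation}\label{eq:tv}
\|\PP(X_{n+M}\in\cdot)-\pi\|\le\E\Delta_M(Z_n,\Gamma_n)+M\sum_{i=n}^{n+M-1}\E D_i .
\end{equation}
Moreover, for measurable $g:\X\to[0,1]$, almost surely as $T\to\infty$,
\begin{equation}\label{eq:avg}
\Big|\frac1T\sum_{n=1}^Tg(X_n)-\pi(g)\Big|\le e(M-L)+\frac1T\sum_{m=1}^T(\sigma_{m+1}-\sigma_m-L)^++\frac{M^2}T\sum_{n<T+M}D_n+o(1).
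\end{equation}
\end{lemma}

\begin{proof}
Regard $g$ as a function on $\X\times\Phi$, so that $\pi_\gamma(g)=\pi(g)$. For $0\le j<M$ put
\[
h_{n,j}=P_{\Gamma_n}^{M-1-j}g,\qquad
\xi_{n,j}=h_{n,j}(Z_{n+j+1})-P_{\Gamma_{n+j}}h_{n,j}(Z_{n+j}).
\]
For fixed $j$, the $\xi_{n,j}$ are bounded martingale differences. Telescoping gives
\[
g(X_{n+M})-P_{\Gamma_n}^Mg(Z_n)=\sum_{j<M}\xi_{n,j}+\sum_{j<M}(P_{\Gamma_{n+j}}-P_{\Gamma_n})h_{n,j}(Z_{n+j}).
\]
Consequently
\[
\Big|g(X_{n+M})-\pi(g)-\sum_{j<M}\xi_{n,j}\Big|\le\Delta_M(Z_n,\Gamma_n)+M\sum_{i=n}^{n+M-1}D_i .
\]
Taking expectations and then the supremum over $g$ proves \eqref{eq:tv}.

For \eqref{eq:avg}, average over $0\le n<T$ and apply \eqref{eq:delta}. Averages of bounded martingale differences tend to zero almost surely. This disposes of the $\xi_{n,j}$. It also allows us to replace $\PP(H_{n,L}\mid\G_n)$ by $\one_{H_{n,L}}$, since their differences are martingale differences along each residue class of $n$ modulo $L$. Exactly $(\sigma_{m+1}-\sigma_m-L)^+$ of the times $n\in[\sigma_m,\sigma_{m+1})$ satisfy $H_{n,L}$. Thus
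\[
\sum_{n<T}\one_{H_{n,L}}\le\sigma_1+\sum_{m=1}^T(\sigma_{m+1}-\sigma_m-L)^+,
\]
which completes the proof.
\end{proof}

\subsubsection*{Proof of Theorems \ref{thm:weak} and \ref{thm:strong}: sufficiency}

\begin{proof}
\emph{WLLN.} Assume \eqref{U} and diminishing adaptation. By \eqref{eq:exc}, the second term on the right of \eqref{eq:avg} has mean at most $\theta(L)$. The third tends to zero in mean. Let $T\to\infty$, then $M\to\infty$ using Lemma \ref{lem:unif}, and then $L\to\infty$. This proves the WLLN for bounded $g$.

For general $g$, take $L>\sup_K|g|$ and put $f_L=|g|\one_{\{|g|>L\}}$. As $f_L$ vanishes on $K$,
\begin{equation}\label{eq:trunc}
\sum_{n=1}^Tf_L(X_n)\le\sum_{n<\sigma_1}|g(X_n)|+\sum_{m=1}^TY_{f_L,m}.
\end{equation}
The first term on the right is finite and does not depend on $T$. By \eqref{eq:exc} and Lemma \ref{lem:kac}, $\E Y_{f_L,m}\le C_0\pi(f_L)/\pi(K)$, which tends to zero as $L\to\infty$. The WLLN for $g$ now follows from the WLLN for $g\one_{\{|g|\le L\}}$.

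\emph{Containment and ergodicity.} Assume \eqref{S}. Split $H_{n,L}$ according to the last visit to $A$ in $[1,n]$, if there is one. By Lemma \ref{lem:start},
\[
\sup_n\PP(H_{n,L})\le\PP^{\Gamma_0}_{Z_0}(\tau>L)+C_0\sum_{k\ge L}\bar p(k)\longrightarrow0\qquad(L\to\infty).
\]
Together with \eqref{eq:delta} and Lemma \ref{lem:unif}, this gives $\sup_n\E\Delta_M(Z_n,\Gamma_n)\to0$ as $M\to\infty$. Since $0\le\Delta_M\le1$, that statement is equivalent to Containment. Thus (i) implies (ii) in Theorem \ref{thm:strong}. By \eqref{eq:tv}, (ii) implies (iii).

\emph{SLLN.} Assume \eqref{S} and waning adaptation. Apply Lemma \ref{lem:dom} with $\mathcal F_m=\G_{\sigma_{m+1}}$. By \eqref{eq:exc}, the upper limit of the second term on the right of \eqref{eq:avg} is almost surely at most $C_0\sum_{k\ge L}\bar p(k)$. The third term tends to zero almost surely. Letting $M\to\infty$ and then $L\to\infty$ proves (iv).

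Suppose that \eqref{Sw} holds with $w=1+|g|$, and put $F(t)=C_0\sup_\gamma\PP^\gamma_{\nu_\gamma}(Y_w>t)$. We have
\[
Y_{f_L,m}\le Y_{w,m}\one_{\{Y_{w,m}>L\}}\le2(Y_{w,m}-L/2)^+ .
\]
By \eqref{eq:exc}, \eqref{eq:trunc} and Lemma \ref{lem:dom}, almost surely
$\limsup_TT^{-1}\sum_{n\le T}f_L(X_n)\le2\int_{L/2}^\infty F$.
The bound tends to zero as $L\to\infty$, which gives the SLLN for $g$.
\end{proof}

\subsubsection*{Proof of Theorems \ref{thm:weak} and \ref{thm:strong}: necessity}

The counterexample to ergodicity aims many unlikely excursions at one future time. Related constructions for processes with negative drift appear in \cite{PR}.

\begin{proof}
All three counterexamples have the same form. Choose parameters $\gamma_j$ and disjoint finite intervals $B_j$ of positive integers with $|B_j|\to\infty$. If $n\in B_j$ and $Z_n\in A$, toss an independent coin and set $\Gamma_n=\gamma_j$ with probability $|B_j|^{-1/2}$. In all other cases set $\Gamma_n=\Gamma_{n-1}$. The starting point is arbitrary.

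This algorithm adapts on $K$. The adaptation is diminishing because $\PP(\Gamma_n\ne\Gamma_{n-1})\to0$. It is waning because the parameter changes at most once in each $B_j$, and only $o(T)$ of these intervals meet $[0,T]$.

Call $n\in B_j$ \emph{good} if $Z_n\in A$, $\Gamma_n=\gamma_j$ and $n+r\in B_j$. Let $V_j$ count the visits to $A$ during $B_j$ that are not good. The number of tosses before the first success is geometric, so
\begin{equation}\label{eq:V}
\E V_j\le|B_j|^{1/2}+r .
\end{equation}
After a good time the parameter stays equal to $\gamma_j$ for the rest of $B_j$. By Assumption \ref{ass:class}b), on the event that $n\in B_j$ is good,
\begin{equation}\label{eq:good}
\PP(Z_{n+r}\in\cdot\mid\G_n)\ge\delta\nu_{\gamma_j}.
\end{equation}

\emph{Failure of \eqref{S}.} Since $\bar p$ is non-increasing and not summable, we can choose $\gamma_j$, $j\ge1$, such that the numbers $\beta_j=p_{\gamma_j}(2^{j+1})$ satisfy $\sum_j2^j\beta_j=\infty$. We take $|B_j|=2^j$. For $n\in B_j$ let
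\[
E_n=\{n\text{ is good}\}\cap\{Z_{n+r}\in A\}\cap H_{n+r,\,2^{j+1}} .
\]
By \eqref{eq:good} and \eqref{eq:onK}, $\PP(E_n\mid\G_n)\ge\delta\beta_j$ when $n$ is good.

To violate ergodicity, split the indices into consecutive finite groups $J_1,J_2,\dots$ with $\sum_{j\in J_m}2^j\beta_j\ge m$. For $j\in J_m$ put $B_j=(t_m-2^{j+1},t_m-2^j]$, where $t_m$ grows fast enough that these are disjoint intervals of positive integers. For $n\in B_j$ and $j\in J_m$, the event $E_n$ implies that $n+r$ is the last visit to $A$ in $[0,t_m]$. For fixed $m$ these events are therefore disjoint.

Suppose that the algorithm is ergodic. By \eqref{eq:V}, the expected number of good times in $B_j$ is then at least $2^j\pi(K)/2$ for large $j$. For large $m$ we obtain
\[
1\ge\sum_{j\in J_m}\sum_{n\in B_j}\PP(E_n)\ge\tfrac12\delta\pi(K)\sum_{j\in J_m}2^j\beta_j\ge\tfrac12\delta\pi(K)\,m,
\]
which is impossible.

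To violate the SLLN, take $B_j=(2^j,2^{j+1}]$ instead, and suppose that the SLLN holds for $\one_K$. By \eqref{eq:V}, $\sum_j2^{-j}V_j<\infty$ almost surely. Hence, almost surely, $B_j$ contains at least $2^j\pi(K)/2$ good times for all large $j$. Setting $E_n=\emptyset$ for $n$ outside the intervals, we get
\[
\sum_m\PP(E_{\sigma_m}\mid\G_{\sigma_m})=\infty\quad\text{almost surely.}
\]
The event $E_{\sigma_m}$ belongs to $\G_{\sigma_{m+r+1}}$. Apply the conditional Borel--Cantelli lemma along each residue class of $m$ modulo $r+1$. It shows that, almost surely, infinitely many $E_n$ occur. For each of them there is no visit to $A$ during $(n+r,2(n+r)]$. This is incompatible with convergence of the averages of $\one_K$ to $\pi(K)>0$.

\emph{Failure of \eqref{U}.} By Lemma \ref{lem:kac} there is $\alpha>0$ with $\sup_\gamma\PP^\gamma_{\pi_\gamma}(\tau>L)>\alpha$ for all $L$. Let $t_1=0$, $L_j=j(t_j+1)$, $t_{j+1}=t_j+L_j$ and $B_j=(t_j,t_{j+1}]$. Choose $\gamma_j$ with $\PP^{\gamma_j}_{\pi_{\gamma_j}}(\tau>L_j)\ge\alpha$.

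Suppose that the WLLN holds for $\one_K$, and let $n_j$ be the first good time in $B_j$, or $\infty$ if there is none. Since $t_j/L_j\to0$, the WLLN and \eqref{eq:V} show that $n_j/L_j\to0$ in probability. For fixed $a\in(0,1)$, the number of visits to $A$ in $(n_j+r,n_j+r+aL_j]$, divided by $L_j$, therefore tends to $a\pi(K)$ in probability.

On the event $\{n_j+r\le(1-a)L_j\}$, whose probability tends to one, this window lies in $B_j$. By \eqref{eq:good}, the conditional law of the path over the window, given $\G_{n_j}$, is then at least $\delta$ times its law under $\PP^{\gamma_j}_{\nu_{\gamma_j}}$. The same convergence in probability thus holds under the latter measures. By boundedness,
\[
\chi_j(a):=L_j^{-1}\,\E^{\gamma_j}_{\nu_{\gamma_j}}\sum_{1\le k\le aL_j}\one_A(Z_k)\longrightarrow a\pi(K).
\]
Under $\PP^{\gamma_j}_{\pi_{\gamma_j}}$, the average $L_j^{-1}\sum_{k=1}^{L_j}\one_A(Z_k)$ has mean $\pi(K)$. By stationarity its second moment is
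\[
2\pi(K)\int_0^1\chi_j(a)\,da+O(L_j^{-1})\longrightarrow\pi(K)^2 .
\]
Its variance therefore tends to zero. But it equals zero with probability at least $\alpha$, a contradiction.
\end{proof}

\subsubsection*{Proof of Propositions \ref{prop:log} and \ref{prop:dir}}

A time change reduces weighted excursions to unweighted ones.

\begin{lemma}\label{lem:slow}
Let $w\ge1$. Let $W_\gamma$ be finite $\pi_\gamma$-integrable functions with $W_\gamma=1$ on $A$ and $W_\gamma(x,\phi)\ge w(x)$ off $A$. Put $\hat P_\gamma=I+W_\gamma^{-1}(P_\gamma-I)$. Then the finite measure $\hat\pi_\gamma=W_\gamma\pi_\gamma$ is invariant for $\hat P_\gamma$, and reversible if $\pi_\gamma$ is reversible for $P_\gamma$. If the kernels $\hat P_\gamma$ satisfy \eqref{S}, then the kernels $P_\gamma$ satisfy \eqref{Sw}.
\end{lemma}

\begin{proof}
The first assertion follows from $\hat\pi_\gamma(dz)(\hat P_\gamma-I)(z,dz')=\pi_\gamma(dz)(P_\gamma-I)(z,dz')$. The measure $\nu_\gamma$ is unchanged.

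Start the $P_\gamma$-chain from $\nu_\gamma$; then $\tau<\infty$ almost surely by Lemma \ref{lem:kac}. We obtain the $\hat P_\gamma$-chain by holding each $Z_n$ for a conditionally independent geometric time with mean $W_\gamma(Z_n)$. Its return time is $\hat\tau=1+G$, where $G$ is the sum of the holding times for $1\le n<\tau$. Given the path, $G$ has mean $\bar G\ge Y_w$ and variance at most $\bar G^2$. If $\bar G>0$, the Paley--Zygmund inequality shows that $G>\bar G/2$ with conditional probability at least $1/8$. Thus $\PP(Y_w>t)\le8\,\PP(\hat\tau>t/2)$. Take the supremum over $\gamma$ and integrate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
Fix $\gamma$ and write $\PP$ for $\PP^\gamma_{\pi_\gamma}$. For $t\ge1$ and $\eta>0$,
\begin{equation}\label{eq:kill}
\PP(\tau>t,\ \kappa(X_t)>\eta)\le\eta^{-1}\PP(\tau=t+1).
\end{equation}
Averaging over $1\le t\le L$ gives
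\[
\PP(\tau>L)\le(\eta L)^{-1}+\pi\{x\notin K:\kappa(x)\le\eta\}.
\]
This proves the first assertion, and \eqref{U} follows from Lemma \ref{lem:kac}.

For \eqref{Sw}, apply Lemma \ref{lem:slow} with $W_\gamma=w$ off $A$. The normalised measures $\hat\pi_\gamma$ have a common $\X$-marginal, proportional to $w\pi$ off $K$. The bounds $\kappa$ and $u$ become $\kappa/w$ and $u/w$, so their ratio is unchanged. It therefore suffices to treat $w=1$.

Put $a_j(\gamma)=\PP(2^j<\tau\le2^{j+1})$ and $a_j=\sup_\gamma a_j(\gamma)$ for $j\ge0$. Let $j\ge1$, $k=2^j$ and $k/2\le t<k$. On $\{k<\tau\le2k\}$ we have $\tau>t$, and the $\X$-coordinate changes within $2k$ steps after time $t$. Given the past up to time $t$, with $X_t\notin K$, such a change has probability at most $\min\{1,2ku(X_t)\}$. Hence
\[
a_j(\gamma)\le\PP(\tau>t,\ \kappa(X_t)>4/k)+b_j,\qquad
b_j=\int_{K^c}\one_{\{2^j\kappa\le4\}}\min\{1,2^{j+1}u\}\,d\pi .
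\]
Apply \eqref{eq:kill} with $\eta=4/k$ and average over the $k/2$ values of $t$. This gives $a_j(\gamma)\le a_{j-1}(\gamma)/2+b_j$, and so $a_j\le a_{j-1}/2+b_j$.

Fix $x\notin K$ and note that $\kappa(x)\le u(x)$. The integrands of the $b_j$ with $2^{j+1}u(x)\le1$ sum to at most $2$. At most $4+\log_2(u(x)/\kappa(x))$ other indices contribute, each by at most $1$. Therefore
\[
\sum_jb_j\le\int_{K^c}\Big(6+\log_2\frac u\kappa\Big)d\pi<\infty,
\]
and hence $\sum_ja_j<\infty$. By Lemma \ref{lem:kac} and monotonicity of $p_\gamma$, we have $\pi(K)\,2^j\sup_\gamma p_\gamma(2^{j+1})\le a_j$. Cauchy's condensation test gives \eqref{S}.
\end{proof}

The next proof uses almost orthogonality of dyadic spectral bands, as in Littlewood--Paley theory.

\begin{proof}[Proof of Proposition \ref{prop:dir}]
Fix $\gamma_0\in\Y$. Apply Lemma \ref{lem:slow} with $W_\gamma=c\,w\,d\pi_{\gamma_0}/d\pi_\gamma$ off $A$, using a version of the derivative with values in $[c^{-1},c]$. The restriction of $\hat\pi_\gamma$ to $A^c$ is $c\,w\,\pi_{\gamma_0}$, which does not depend on $\gamma$. Let $\mathcal H$ be the $L^2$ space of this finite measure on $A^c$, and extend its elements by zero to $A$.

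The restriction $T_\gamma$ of $\hat P_\gamma$ to $A^c$ is a self-adjoint contraction on $\mathcal H$. The operator $L_\gamma=I-T_\gamma$ has spectrum in $[0,2]$, and $\langle f,L_\gamma f\rangle=\Dir_\gamma(f)$. Writing $L_0=L_{\gamma_0}$, we have
\begin{equation}\label{eq:comp}
c^{-1}L_0\le L_\gamma\le cL_0 .
\end{equation}
Let $\hat p_\gamma(k)$ be the return time tail for $\hat P_\gamma$. Lemma \ref{lem:kac}, applied to $\hat P_\gamma$ and multiplied by the total mass of $\hat\pi_\gamma$, gives
\[
\pi(K)\hat p_\gamma(k)=\langle1,T_\gamma^{k-1}1\rangle-\langle1,T_\gamma^k1\rangle=\langle1,L_\gamma(I-L_\gamma)^{k-1}1\rangle\qquad(k\ge1).
\]

Put $\psi(t)=\min\{t,1/t\}^{1/2}$, with $\psi(0)=0$. For even $k\ge2$ and $\lambda\in[0,2]$,
\[
k\lambda(1-\lambda)^{k-1}\le3\psi(k\lambda)^2 .
\]
Indeed, the left side is negative for $\lambda>1$ and at most $k\lambda e^{-k\lambda/2}$ otherwise. By the spectral theorem,
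\begin{equation}\label{eq:psi}
\pi(K)\,2^j\hat p_\gamma(2^j)\le3\|\psi(2^jL_\gamma)1\|^2\qquad(j\ge1).
\end{equation}

Write $1=f_\infty+\sum_{l\ge0}f_l$, where $f_l$ is the spectral projection of $1$ for $L_0$ onto $(2^{-l},2^{1-l}]$ and $f_\infty\in\ker L_0$. By \eqref{eq:comp}, $L_\gamma f_\infty=0$, so $\psi(2^jL_\gamma)f_\infty=0$. Abbreviate $\Psi=\psi(2^jL_\gamma)$. Since $\psi(t)^2\le t$,
\[
\|\Psi f_l\|^2\le2^j\langle f_l,L_\gamma f_l\rangle\le2c\,2^{j-l}\|f_l\|^2 .
\]
On the other hand, $f_l=L_0^{1/2}h_l$ for some $h_l$ with $\|h_l\|^2\le2^l\|f_l\|^2$. By \eqref{eq:comp} and $\psi(t)^2\le1/t$,
\[
\|\Psi L_0^{1/2}\|^2=\|\Psi L_0\Psi\|\le c\|\Psi L_\gamma\Psi\|\le c\,2^{-j}.
\]
Hence also $\|\Psi f_l\|^2\le c\,2^{l-j}\|f_l\|^2$. The two bounds yield
\[
\sup_\gamma\|\psi(2^jL_\gamma)1\|\le\sqrt{2c}\sum_{l\ge0}2^{-|j-l|/2}\|f_l\| .
\]
As $\sum_l\|f_l\|^2\le\|1\|^2<\infty$, the right side is square summable in $j$ by Young's convolution inequality. By \eqref{eq:psi} and Cauchy's condensation test, the kernels $\hat P_\gamma$ satisfy \eqref{S}. Lemma \ref{lem:slow} completes the proof.
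\end{proof}

\section{Proofs for Section \ref{sec:erg}}\label{sec:pf4}

In this section $c$ and $C$ denote positive constants that do not depend on $\gamma$, on the labels or on the points considered. Their values may change from line to line.

\subsubsection*{Proof of Theorems \ref{thm:jams} and \ref{thm:jamslln}}

\begin{proof}
By Theorems \ref{thm:weak} and \ref{thm:strong}, it suffices to verify Assumption \ref{ass:class}, condition \eqref{U}, and condition \eqref{Sw} for every $w\ge1$ with $\pi(w\ell)<\infty$.

By Assumption \ref{ass:jams}a), the densities $Q_{\gamma,i}$, $q_{\gamma,i}$ and $R_{\gamma,i}$ lie between $e^{-C(1+|x|^2)}$ and $C$. Those of $t$ type are at least $c(1+|x|)^{-C}$. Within a $t$ family, the ratio of any two members is at most $C$. Choose $\rho>0$ such that $\pi$ is bounded away from $0$ and $\infty$ on $K_\rho=\{x:\operatorname{dist}(x,K)\le\rho\}$. Then
\begin{equation}\label{eq:two}
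c\le\pi_\gamma(x,i)\le C\quad\text{for }x\in K_\rho .
\end{equation}
In particular, the density \eqref{eq:local} is at least $c$ for $x,y\in K_\rho$.

\medskip\noindent\emph{Assumption \ref{ass:class}b).}
Choose $\rho_0>0$ so that each ball $B(\mu_i,\rho_0)$ lies in $K$ and, for deterministic jumps, in every $JR_{\gamma,i}$. From $(x,i)\in A$ a local move reaches $B(\mu_i,\rho_0)\times\{i\}$ with probability at least $c$. From there, by \eqref{eq:two}, a jump of either type reaches $K\times\{k\}$ with probability at least $c$, for each $k$. A further local move has density at least $c$ on $K\times\{k\}$. Since $\nu_\gamma$ has density at most $C$, we get $P_\gamma^3(z,\cdot)\ge c\nu_\gamma$ for $z\in A$. An extra initial local move within $K$ gives the same bound for $P_\gamma^4$.

\medskip\noindent\emph{Assumption \ref{ass:class}c).}
For all $v\in\R^d$,
\begin{equation}\label{eq:harnack}
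q_{\gamma,i}(v)\le C\int_{|h|\le\rho}q_{\gamma,i}(v+h)\,dh .
\end{equation}
For a $t$ density this holds because its logarithm is Lipschitz, uniformly in $\gamma$. For a normal density $q$ with covariance $\Sigma$ it follows from $q(v+h)+q(v-h)\ge2q(v)\exp(-h^T\Sigma^{-1}h/2)$.

Let $(x,i)\in A$ and $B\subset A^c$. A deterministic jump cannot lead to $B$. Replace $x$ by any $x'\in B(x,\rho)$. By \eqref{eq:two}, the minima in \eqref{eq:local} and \eqref{eq:jump} change by at most a constant factor, uniformly in the destination. With \eqref{eq:harnack} this gives
\[
P_\gamma((x,i),B)\le C\int_{B(x,\rho)}P_\gamma((x',i),B)\,dx'\le C\,\nu_\gamma P_\gamma^2(B).
\]
The last step holds because local moves ensure that $\nu_\gamma P_\gamma$ dominates $c$ times Lebesgue measure on $K_\rho\times\{i\}$.

\medskip\noindent\emph{Condition \eqref{U}, and \eqref{Sw} in cases (II) and (III).}
Let $\ell$ be as in (II) or (III), and let $x\notin K$. Then
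\[
e^{-C\ell(x)}\pi(x)\le\pi_\gamma(x,i)\le\pi(x).
\]
There is no deterministic jump from $x$. Integrating \eqref{eq:local} and \eqref{eq:jump}, using the second entry of each minimum, shows that the probability of moving from $(x,i)$ is at most $\min\{1,C/\pi_\gamma(x,i)\}$.

For a lower bound on $P_\gamma((x,i),A)$, integrate \eqref{eq:local} over $y\in K$ and use \eqref{eq:two}. In case (II) with normal local proposals, integrate \eqref{eq:jump} instead. We find that Proposition \ref{prop:log} applies with
\[
u(x)=e^{C\ell(x)}\min\{1,1/\pi(x)\},\qquad
\kappa(x)=e^{-C\ell(x)}\min\{1,1/\pi(x)\}.
\]
As $\log(u/\kappa)=2C\ell$, condition \eqref{Sw} holds whenever $\pi(w\ell)<\infty$. The choice (III) is always available, so the first assertion of Proposition \ref{prop:log}, and with it \eqref{U}, holds in all cases.

\medskip\noindent\emph{Assumption \ref{ass:class}a).}
Let $h(z)=\PP_z^\gamma(\tau=\infty)$. By the first assertion of Proposition \ref{prop:log}, $\pi_\gamma(h)=0$. For $z=(x,i)\notin A$, the part of $P_\gamma(z,\cdot)$ off $\{z\}$ is absolutely continuous with respect to $\pi_\gamma$. Hence
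\[
h(z)=\int_{A^c}P_\gamma(z,dz')h(z')=P_\gamma(z,\{z\})h(z)\le(1-\kappa(x))h(z).
\]
So $h=0$ on $A^c$. The first equality holds for $z\in A$ too, and gives $h=0$ there.

\medskip\noindent\emph{Condition \eqref{Sw} in case (I).}
We check the hypotheses of Proposition \ref{prop:dir}. Since the $Q_{\gamma,i}$ are $t$ densities, $c\pi(x)\le\pi_\gamma(x,i)\le\pi(x)$ everywhere. Let $f$ vanish on $A$. Deterministic jumps stay within $A$ and contribute nothing to $\Dir_\gamma(f)$. The local part and the independent jump part of $\Dir_\gamma$ have weights
\[
(1-\epsilon)q_{\gamma,i}(y-x)\min\{\pi_\gamma(x,i),\pi_\gamma(y,i)\}
\]
and
\[
\epsilon\min\{a_{\gamma,ik}\pi_\gamma(x,i)R_{\gamma,k}(y),\ a_{\gamma,ki}\pi_\gamma(y,k)R_{\gamma,i}(x)\},
\]
respectively. A part with $t$ proposals changes by at most a constant factor when $\gamma$ changes. This settles the case in which all proposals are of $t$ type.

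Now assume \eqref{eq:lip}. For $b>0$ put
\[
F_b(f)=\sum_i\iint e^{-b|h|^2}\pi(x)\big(f(x+h,i)-f(x,i)\big)^2dx\,dh .
\]
Define $F_*(f)$ in the same way with $\one_{\{|h|\le1\}}$ in place of $e^{-b|h|^2}$. By \eqref{eq:lip}, local moves of length at most one give $F_*(f)\le C\Dir_{\gamma'}(f)$ for every $\gamma'$. It remains to bound each part of $\Dir_\gamma(f)$ with normal proposals by $CF_*(f)$.

We first show that $F_b\le C_bF_*$, by a path comparison in the manner of \cite{DS}. If $n-1<|h|\le n$, then
\[
\big(f(x+h,i)-f(x,i)\big)^2\le n\sum_{l=0}^{n-1}\big(f(x+\tfrac{l+1}nh,i)-f(x+\tfrac lnh,i)\big)^2,
\]
and $\pi(x)\le e^{C(1+n)}\pi(x+lh/n)$ for each $l$. Substitute $x'=x+lh/n$ and $h'=h/n$ to obtain
\[
F_b(f)\le F_*(f)\sum_{n\ge1}n^{d+2}e^{C(1+n)-b(n-1)^2}=C_bF_*(f).
\]

Choose $b$ so small that every normal proposal density is at most $Ce^{-2b|\cdot|^2}$. A normal local part is then at most $CF_b(f)$. For a normal jump part use $(f(x,i)-f(y,k))^2\le2f(x,i)^2+2f(y,k)^2$ and the symmetry of the weights. This bounds it by
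\[
C\sum_k\int f(y,k)^2R_{\gamma,k}(y)\,dy\le C\sum_k\int f(y,k)^2e^{-2b|y|^2}dy\le CF_b(f).
\]
For the last inequality, restrict the integral defining $F_b$ to $x\in K$, where $f$ vanishes and $\pi\ge c$, and use $|y-x|^2\le2|y|^2+2|x|^2$. Thus $\Dir_\gamma(f)\le C\Dir_{\gamma'}(f)$, and Proposition \ref{prop:dir} applies.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
Take $d=N=1$, $\mu_1=0$ and $K=[-1,1]$. Use deterministic jumps with jumping regions inside $K$; they leave the state unchanged. Index the kernels by the variance $v\in[1,2]$ of the normal local proposal $q_v$. Let $\pi$ be given by \eqref{eq:islands}, where
\[
r_1\ge3,\qquad r_{m+1}\ge r_m^2,\qquad\sup_{I_m}\varphi\le2^{-m}r_m^2 .
\]
Then $\pi(I_m)$ is proportional to $r_m^{-2}$, so $\pi(\varphi)<\infty$. Every algorithm adapting on $K$ satisfies Assumption \ref{ass:jams}, and Assumption \ref{ass:class} holds by the previous proof. By Theorem \ref{thm:strong}, it suffices to show that \eqref{S} fails.

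Below, $m$ is large and all estimates are uniform in $v$. Put
\[
U_m=[-2,2]\cup I_1\cup\dots\cup I_{m-1},\qquad
\lambda_m(v)=(1-\epsilon)\int_{U_m}q_v(y-r_m)\,dy .
\]
The set $U_m$ has length between $4$ and $5$, and $|y|\le\sqrt{r_m}+1$ on it. Hence
$\log(1/\lambda_m(v))=(1+o(1))r_m^2/(2v)$.
By continuity in $v$, every $T\in[e^{0.3r_m^2},e^{0.4r_m^2}]$ equals $1/\lambda_m(v)$ for some $v\in[1,2]$. Fix such a $T$ that is a power of $36$, and the corresponding $v$.

Proposals from $I_m$ into $U_m$ are always accepted. For $x\in I_m$ and $y\in U_m$,
\[
0\le\frac{(x-y)^2-(r_m-y)^2}{2v}\le\frac{r_m+3}{r_m}\le2 .
\]
The one-step probability of moving from $x$ to $U_m$ therefore lies in $[e^{-2}/T,1/T]$. The probability of moving from $x$ to $\bigcup_{l>m}I_l$ is at most $e^{-r_m^4/5}=o(1/T)$. So a chain started in $I_m$ first leaves $I_m$ during $(T/4,8T]$, and does so into $U_m$, with probability at least
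\[
1-\tfrac14-\exp(-8e^{-2})-o(1)>0.4 .
\]

From any point of $U_m$, the next step enters $K$ with probability at least $e^{-Cr_m}$ and leaves $U_m$ with probability at most $e^{-r_m^2/5}$. Hence from $U_m$ the chain reaches $K$ within $T$ steps with probability $1-o(1)$. It follows that $\PP^v_x(T/4<\tau\le9T)\ge1/3$ for all $x\in I_m$. By Lemma \ref{lem:kac},
\[
\sum_{k:\ T/4<k+1\le9T}\ \sup_{v'\in[1,2]}p_{v'}(k)\ge\frac{\pi(I_m)}{3\pi(K)}\ge c\,r_m^{-2}.
\]

The intervals $(T/4,9T]$ are disjoint for distinct powers $T$ of $36$. For large $m$ the range $[e^{0.3r_m^2},e^{0.4r_m^2}]$ contains at least $r_m^2/40$ such powers, and the ranges for different $m$ are disjoint. Each large $m$ thus contributes at least $c/40$ to the sum in \eqref{S}, which therefore diverges.
\end{proof}

\end{document}
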